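\documentclass[11pt]{article}
\usepackage{a4,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Pro}{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Normal}{\mathcal N}
\DeclareMathOperator{\card}{card}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{\bf Sharp rates and a majorization criterion for asymptotically optimal quantization of Gaussian processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $n$-point quantizers of a Gaussian vector in a Hilbert space that are assembled from optimal quantizers of standard normal vectors. For regularly varying eigenvalues of index $-b<-1$ we find the exact relative excess distortion of the block scheme of Luschgy, Pag\`es and Wilbertz. Its best order is $\log\log n/\sqrt{\log n}$. Blocks of unequal length achieve $O((\log\log n/\log n)^{2/3})$. This is sharp, with an explicit constant, under a smoothness condition satisfied by Brownian motion. For arbitrary eigenvalues we give a necessary and sufficient condition for the existence of an asymptotically optimal block scheme. Finally, under regular variation, $o(\log n)$ optimal standard normal codebooks can be made asymptotically optimal, by linear maps and an additive correction with $n^{o(1)}$ points, if and only if their rates satisfy a majorization condition. In this sense a single standard normal codebook suffices.
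\end{abstract}

\noindent{\em MSC: 60G15, 60E99, 94A34.}

\section{Introduction}

To quantize a stochastic process is to replace it by a random element with finitely many possible paths. Let $X$ be a square integrable random vector in a separable Hilbert space $H$. The error of a finite codebook $\alpha\subset H$ and the minimal error at level $n$ are
\[
e(X,\alpha):=\Big(\E\min_{a\in\alpha}\|X-a\|^2\Big)^{1/2},\qquad e_n(X):=\inf_{\card\alpha\le n}e(X,\alpha).
\]
The infimum is attained. The nearest neighbour (Voronoi) quantization $\hat X$ by an optimal codebook is stationary, that is, $\E(X\mid\hat X)=\hat X$. See \cite{GL} for the finite dimensional theory and \cite{LP04,LPW} for processes.

We write $a_n\sim b_n$ if $a_n/b_n\to1$, and $a_n\lesssim b_n$ if $\limsup a_n/b_n\le1$. The letters $c,C$ denote positive constants which may change from line to line.

From now on $X$ is centered Gaussian with Karhunen-Lo\`eve expansion $X=\sum_{j\ge1}\lambda_j^{1/2}\xi_ju_j$. Here $\lambda_1\ge\lambda_2\ge\dots>0$, the $u_j$ are orthonormal and the $\xi_j$ are independent standard normal. For $\theta>0$ set
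\[
d(\theta):=\card\{j:\lambda_j\ge\theta\},\quad R(\theta):=\frac12\sum_j\log^+\frac{\lambda_j}\theta,\quad D(\theta):=\sum_j\min(\lambda_j,\theta).
\]
For $n\ge2$ define $\theta_n$ by $R(\theta_n)=\log n$, and put $d_n:=d(\theta_n)$. The converse source coding theorem gives $e_n(X)^2\ge D(\theta_n)$. We say that (RV) holds if $(\lambda_j)$ is regularly varying with index $-b<-1$. In that case $d(\cdot)$ and $R(\cdot)$ are regularly varying at zero with index $-1/b$, and
\begin{equation}\label{rv}
d_n\sim\frac{2\log n}b,\qquad e_n(X)^2\sim D(\theta_n)\sim\frac b{b-1}\,d_n\theta_n
\end{equation}
(see \cite{LP04}, and \cite{BGT} for regular variation).

Choose disjoint finite sets $J_1,\dots,J_m\subset\N$ of cardinalities $l_i$, and integers $n_i\geq1$ with $\prod_in_i\le n$. Let $(\hat\xi_j)_{j\in J_i}$ be the Voronoi quantization of $(\xi_j)_{j\in J_i}$ by an optimal $n_i$-quantizer of $\Normal(0,I_{l_i})$, and let $\hat\xi_j=0$ for all other $j$. We call
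\[
\hat X=\sum_j\lambda_j^{1/2}\hat\xi_ju_j
\]
a {\em block quantization of level $n$}, and denote by $p_n(X)$ the infimum of $(\E\|X-\hat X\|^2)^{1/2}$ over all of them. With consecutive blocks this is Design III of \cite{LPW}.

The main theorem of \cite{LPW} concerns equal blocks $J_i=\{(i-1)l+1,\dots,il\}$. Put $\nu_i:=\lambda_{(i-1)l+1}$. The allocation used there can be written as
\begin{equation}\label{alloc}
\frac l2\sum_{i\geq1}\log^+\frac{\nu_i}\tau=\log n,\qquad m=\card\{i:\nu_i\ge\tau\},\qquad n_i=\lfloor(\nu_i/\tau)^{l/2}\rfloor,
\end{equation}
where the first equation defines $\tau$. Let $\hat X^{n,l}$ be any resulting block quantization.

\begin{Thm}[\cite{LPW}]\label{old}
Assume (RV) and let $l=\lfloor(\log n)^\vartheta\rfloor$ with $0<\vartheta<1$. Then $\E\|X-\hat X^{n,l}\|^2\sim e_n(X)^2$.
\end{Thm}

We improve this theorem in three respects.
\begin{itemize}
\item {\em Rate.} Under (RV), Theorem \ref{rate} gives the exact second order term of the distortion of $\hat X^{n,l}$. Theorem \ref{best} gives block quantizations that converge faster. If $\log(\lambda_j/\lambda_{j+1})\sim b/j$, it also gives the exact second order term of $p_n(X)^2$.
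\item {\em Eigenvalues.} Theorem \ref{best} replaces (RV) by a condition that is necessary and sufficient for $p_n(X)\sim e_n(X)$. It covers every subexponential decay.
\item {\em Allocation.} Suppose the weights $\lambda_j^{1/2}$ may be replaced by arbitrary linear maps, and an additive correction with $n^{o(1)}$ points is allowed. Under (RV), Theorem \ref{major} determines all choices of $o(\log n)$ block lengths and sizes that lead to asymptotic optimality. The allocation (\ref{alloc}) is the extreme case.
\end{itemize}

The closest later works are \cite{JL} and \cite{LP14}. The first reaches the sharp first order rate constructively for further processes. The second gives a constructive proof of that rate and shows that about $2\log n/b$ coordinates are necessary and sufficient for it. Dereich \cite{De} obtained $e_n(X)^2\sim D(\theta_n)$ far beyond regular variation, using unstructured random codebooks.

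For memoryless sources the logarithmic redundancy of block codes goes back to \cite{Wy,ZYW}. Lemmas \ref{conv}, \ref{cover} and Proposition \ref{white} are auxiliary bounds of this type, proved here in the uniform form that we need. Distributing eigenvalues over blocks is familiar in product quantization \cite{GHKS,LPI}, where the codebooks are adapted to the blocks. Universality of a random codebook with respect to the metric is studied in \cite{HOP}. In Theorem \ref{major}, by contrast, the codebooks are prescribed and only linear maps are at our disposal.

Section 2 treats block quantizations. Section 3 contains the majorization criterion, the information inequality on which it rests, and examples.

\section{Sharp asymptotics for block quantizers}

Let $f(x):=x-1-\log x\ge0$. Note that
\begin{equation}\label{f}
|x-1|\le C\big(f(x)^{1/2}+f(x)\big).
\end{equation}
Define $L(l,N)$ by
\[
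e_N(\Normal(0,I_l))^2=N^{-2/l}\big(l+2L(l,N)\big).
\]
For a block quantization put $\delta_j:=\E(\xi_j-\hat\xi_j)^2$. By stationarity, $0<\delta_j\le1$. Set
\[
L_i:=L(l_i,n_i),\quad G_i:=\log n_i-\frac12\sum_{j\in J_i}\log\frac1{\delta_j},\quad \Delta_i:=n_i^{-2/l_i},\quad x_j:=\frac{\delta_j}{\Delta_i}\quad(j\in J_i).
\]

\begin{Lem}\label{ident}
For every block quantization and every $\theta>0$,
\begin{gather}
L_i=G_i+\frac12\sum_{j\in J_i}f(x_j),\label{id1}\\
\frac{\E\|X-\hat X\|^2-D(\theta)}{2\theta}+\sum_i\log n_i-R(\theta)=\sum_iG_i+\sum_jh_j,\label{id2}
\end{gather}
where $2h_j:=f(\lambda_j\delta_j/\theta)$ if $\lambda_j\ge\theta$, and $2h_j:=\log(1/\delta_j)-(1-\delta_j)\lambda_j/\theta$ otherwise. All $h_j$ are nonnegative.
\end{Lem}

\begin{proof}
For (\ref{id1}) use $\sum_{J_i}x_j=l_i+2L_i$ and $\sum_{J_i}\log x_j=2G_i$. For (\ref{id2}) insert $\E\|X-\hat X\|^2=\sum_j\lambda_j\delta_j$. The last claim follows from $\log(1/\delta_j)\ge1-\delta_j\ge0$.
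\end{proof}

The next two theorems will be obtained by comparing these identities.

\begin{Thm}\label{rate}
Assume (RV). Let $l=l_n\to\infty$ with $l=O((\log n)^\vartheta)$ for some $\vartheta<1$. Then
\[
\frac{\E\|X-\hat X^{n,l}\|^2}{e_n(X)^2}-1\sim\frac{b-1}b\Big(\frac1l+\frac{b^2\,l}{2\log n}\Big)\log l\quad\mbox{as }n\to\infty.
\]
\end{Thm}

In particular, the best exponent in Theorem \ref{old} is $\vartheta=1/2$.

\begin{Thm}\label{best}
(a) For arbitrary eigenvalues, $p_n(X)\sim e_n(X)$ holds if and only if
\begin{equation}\label{crit}
K(d):=\card\{\lfloor\log\lambda_j\rfloor:j\le d\}=o\Big(d+\frac1{\lambda_d}\sum_{j>d}\lambda_j\Big)\quad\mbox{as }d\to\infty.
\end{equation}
(b) Under (RV), $p_n(X)^2/e_n(X)^2-1=O((\log\log n/\log n)^{2/3})$.

\noindent(c) If moreover $\log(\lambda_j/\lambda_{j+1})\sim b/j$, then
\[
\frac{p_n(X)^2}{e_n(X)^2}-1\sim\frac{3(b-1)}{2b}\Big(\frac{b^2\log\log n}{2\log n}\Big)^{2/3}\quad\mbox{as }n\to\infty.
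\]
All upper bounds are achieved with consecutive blocks.
\end{Thm}

The proofs require estimates of $L(l,N)$ that are uniform in $N$. They also require a bound on the anisotropy of the optimal quantizers, which are not known explicitly. We begin with a lower and an upper bound.

\begin{Lem}\label{conv}
Let $\xi$ be standard normal in $\R^l$ and let $Y$ be an $\R^l$-valued function of $\xi$ with at most $N$ values. Put $\delta_j=\E(\xi_j-Y_j)^2$ and $G=\log N-\frac12\sum_j\log(1/\delta_j)$. Then $G\ge0$. If at least $q\ge1$ of the $\delta_j$ are at most $1-\varepsilon$, where $\varepsilon>0$, then
\[
G\ge\max\Big(c_\varepsilon,\ \frac12\log q-C_\varepsilon\Big).
\]
\end{Lem}

\begin{proof}
Let $Z_y(x):=G+\frac12\sum_j((x_j-y_j)^2/\delta_j-x_j^2)$ and $Z:=Z_Y(\xi)$, so that $\E Z=G$. The function $Ne^{-Z_y}$ is the density of $Q_y:=\Normal(y,\diag(\delta_j))$ with respect to $\Normal(0,I_l)$. Summing over the values of $Y$ gives, for Borel sets $B\subset\R$,
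\begin{equation}\label{tilt}
\E\,e^{-Z}\mathbf 1_B(Z)\le\sup_yQ_y(Z_y\in B).
\end{equation}
In particular $\E e^{-Z}\le1$, so $G\ge\E(Z+e^{-Z}-1)\ge0$.

Under $Q_y$, the variable $Z_y$ is a constant plus $\sum_j((1-\delta_j)w_j^2/2-y_j\delta_j^{1/2}w_j)$ with $w$ standard normal. Its characteristic function $\phi$ therefore satisfies $|\phi(u)|\le(1+\varepsilon^2u^2)^{-q/4}$. By Esseen's inequality \cite{Es}, an interval of length $h$ has probability at most $Ch\int_{-1/h}^{1/h}|\phi|$. This is at most $C_\varepsilon q^{-1/2}$ for $h=1$, and at most $C_\varepsilon h^{1/2}$ for every $h$.

Cut $(-\infty,z]$ into unit intervals. The first bound and (\ref{tilt}) give $\Prob(Z\le z)\le C_\varepsilon q^{-1/2}e^z$, whence $\E Z\ge\frac12\log q-C_\varepsilon$. The second bound gives $\Prob(|Z|\le h)\le1/2$ for some $h=h(\varepsilon)>0$, whence $\E(Z+e^{-Z}-1)\ge c_\varepsilon$.
\end{proof}

\begin{Lem}\label{cover}
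Let $X$ be centered Gaussian, of finite or infinite rank. Let $\theta\le\lambda_1$ and $d=d(\theta)$. If $n\ge4d^7e^{R(\theta)}$, then $e_n(X)^2\le D(\theta)+C\theta$ with a universal constant $C$.
\end{Lem}

\begin{proof}
We may assume $X=(\lambda_j^{1/2}\xi_j)_{j\le d}$. Write $X=Y+\theta^{1/2}W$ with $Y,W$ independent Gaussian and $W$ standard. The conditional law of $Y$ given $X$ has density $\exp(R(\theta)+(|\xi|^2-|W|^2)/2)$ with respect to the law of $Y$.

The pairs $(\xi_j,W_j)$ are independent and each has positive correlation. Thus $\xi$ and $W$ can be realized as conditionally i.i.d.\ given a Gaussian vector $\zeta$. Let $\pi_\zeta$ be the conditional mass function of $\lfloor|\xi|^2\rfloor$, and put
\[
q(\xi):=\Prob\big(\lfloor|W|^2\rfloor=\lfloor|\xi|^2\rfloor\mid\xi\big)=\E\big(\pi_\zeta(\lfloor|\xi|^2\rfloor)\mid\xi\big).
\]
By Jensen's inequality,
\[
\E\frac{\mathbf 1_{\{|\xi|^2<d^3\}}}{q(\xi)}\le\E\frac{\mathbf 1_{\{|\xi|^2<d^3\}}}{\pi_\zeta(\lfloor|\xi|^2\rfloor)}\le d^3 .
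\]
Hence $\Prob(q(\xi)<d^{-5})\le2d^{-2}$ by Markov's inequality.

Given $X$, an independent copy $Y'$ of $Y$ satisfies $|X-Y'|^2\le\theta(|\xi|^2+1)$ with probability at least $q(\xi)e^{-R(\theta)-1/2}$. Take $\lceil2d^7e^{R(\theta)}\rceil$ independent copies. The probability that none of them satisfies this inequality is at most $3d^{-2}$.

Adjoin the product of $L^4$-optimal scalar codebooks of sizes $\lfloor(\lambda_j/\theta)^{1/2}\rfloor$. It has at most $e^{R(\theta)}$ points. The $k$-point $L^4$-error of $\Normal(0,1)$ is $O(1/k)$ (see \cite{GL}), so the squared distance from $X$ to this product has $L^2$-norm at most $Cd\theta$. The union has at most $n$ points. By the Cauchy-Schwarz inequality its mean distortion is at most $\theta(d+1)+Cd\theta\cdot\sqrt3/d$.
\end{proof}

Since $D'(\theta)=d(\theta)=-2\theta R'(\theta)$ almost everywhere, we have for $\theta\le\tau$
\begin{equation}\label{slope}
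2\theta(R(\theta)-R(\tau))\le D(\tau)-D(\theta)\le2\tau(R(\theta)-R(\tau)).
\end{equation}
Under (RV), apply Lemma \ref{cover} at the point $\tau\sim\theta_n$ where $R(\tau)=\log n-\log(4d_n^7)$. This gives
\begin{equation}\label{en}
e_n(X)^2=D(\theta_n)+O(\theta_n\log d_n).
\end{equation}

\begin{Pro}\label{white}
(a) For all $l,N\ge1$, we have $0\le L(l,N)\le C\log(2+\min(l,\log N))$.

\noindent(b) If $l\ge3$ and $\log N\le Ml$, then $L(l,N)\le\frac12\log l+\log\log l+C_M$.

\noindent(c) If a block satisfies $l_i\ge3$ and $l_i/M\le\log n_i\le Ml_i$, then
\[
L_i\ge G_i\ge\frac12\log l_i-C_M,\qquad\sum_{j\in J_i}f(x_j)\le2\log\log l_i+C_M.
\]
\end{Pro}

\begin{proof}
(a) Nonnegativity follows from (\ref{id1}) and Lemma \ref{conv}. Put $\theta=(4l^7/N)^{2/l}$. Then $e_N(\Normal(0,I_l))^2\le\theta(l+C)$, by Lemma \ref{cover} if $\theta\le1$ and trivially otherwise. So $L(l,N)\le C\log(2l)$.

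Now let $t=\log N>0$ and $l\ge l_0:=\lceil t^2\rceil$. Quantizing only $l_0$ coordinates gives
\[
e_N(\Normal(0,I_l))^2\le l-2t+2+2L(l_0,N)\le le^{-2t/l}+2+2L(l_0,N).
\]
As $t\le l$, it follows that $L(l,N)\le e^2(1+L(l_0,N))\le C\log(2+t)$.

(b) For $v$ uniform on the unit sphere and $0\le\rho<1$,
\[
\Prob(v_1\ge\rho)\ge c\sqrt l\int_\rho^1u(1-u^2)^{(l-3)/2}du\ge c\,l^{-1/2}(1-\rho^2)^{l/2}.
\]
Put $s=(\sqrt l\log l/(cN))^{2/l}$. We claim that $e_N(\Normal(0,I_l))^2\le ls+6$. This is trivial if $s\ge1$. Otherwise let $\rho=\sqrt{1-s}$ and take $N$ independent uniform points on the sphere of radius $\rho\sqrt l$. The largest cosine between $\xi$ and these points is independent of $|\xi|$, and it is at least $\rho$ with probability at least $1-1/l$. Since $l-1\le\sqrt l\,\E|\xi|\le l$, the mean distortion is at most
\[
l+\rho^2l-2\rho(\rho-2/l)\sqrt l\,\E|\xi|\le ls+6.
\]
Finally $ls=N^{-2/l}(l+\log l+2\log\log l+O(1))$ and $N^{2/l}\le e^{2M}$.

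(c) We may assume that $l_i$ is large. By (a) and (\ref{id1}), at least half of the $\delta_j$, $j\in J_i$, are at most $(1+e^{-2/M})/2$. Lemma \ref{conv} gives the first claim. The second then follows from (b) and (\ref{id1}).
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{rate}]
Write $\theta=\theta_n$ and $d=d_n$. For $i\le m$ and $j\in J_i$ put $y_j=\lambda_j/\nu_i$ and $\omega_i=\log(\nu_i/\nu_{i+1})$. By (\ref{alloc}) and telescoping,
\[
0\le2(\log n-R(\tau))=\sum_{i\le m}\sum_{j\in J_i}\log\frac{\nu_i}{\max(\lambda_j,\tau)}\le l\log\frac{\lambda_1}\tau .
\]
Thus $\tau\ge\theta$, and the right side is $O(l\log d)=o(d)$. Consequently $\tau\sim\theta$, $ml\sim d$ and $\sum_{i\le m}\omega_i=O(\log d)$. Only the last block can contain eigenvalues below $\tau$, and these are equivalent to $\tau$. So (\ref{slope}) gives
\begin{equation}\label{t1}
D(\tau)-D(\theta)=\tau\Big(\sum_{j\le ml}\log\frac1{y_j}+o(l\log d)\Big).
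\end{equation}

Next, $\nu_i\Delta_i=\tau(1+O(1/l))$ and $0\le1-y_j\le\omega_i$ on $J_i$. By (\ref{f}), (\ref{id1}) and Proposition \ref{white}(a), $\sum_{J_i}|x_j-1|=O(\sqrt{l\log l})$. Hence, uniformly in $i$,
\[
\sum_{j\in J_i}\lambda_j\delta_j=\nu_i\Delta_i\sum_{j\in J_i}y_jx_j
=\tau\Big(\sum_{j\in J_i}y_j+2L_i+O\big(1+\omega_i\sqrt{l\log l}\big)\Big).
\]
Also $D(\tau)=\tau(ml+O(l))+\sum_{j>ml}\lambda_j$. Together with (\ref{t1}) this yields
\begin{equation}\label{t2}
\frac{\E\|X-\hat X^{n,l}\|^2-D(\theta)}\tau=2\sum_{i\le m}L_i+\sum_{j\le ml}f(y_j)+O(m)+o(l\log d).
\end{equation}

For fixed $\eta>0$ and $\eta m\le i\le(1-\eta)m$, the rates $(\log n_i)/l$ stay in a compact subset of $(0,\infty)$. Proposition \ref{white} therefore gives $2\sum_iL_i\sim m\log l$.

The first block contributes $\sum_{j\le l}\log(\lambda_1/\lambda_j)+O(l)\sim b\,l\log l$ to the second sum in (\ref{t2}). The other blocks contribute at most $l\sum_{i=2}^m\omega_i^2$. This is $o(l\log d)$, because $\omega_i=b\log(i/(i-1))+o(1)$ uniformly in $i\ge2$ and $\sum_{i\leq m}\omega_i=O(\log d)$.

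Distinguishing $l\ge d^{1/4}$ and $l<d^{1/4}$ shows that $l\log d=O((d/l+l)\log l)$. So (\ref{t2}) is equivalent to $(d/l+bl)\log l$. The theorem follows from (\ref{en}) and (\ref{rv}).
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{best}]
{\em Step 1: upper bounds.} Write $\theta=\theta_n$ and $d=d_n$. Partition $\{1,\dots,d\}$ into blocks and take $n_i=\lfloor\prod_{j\in J_i}(\lambda_j/\theta)^{1/2}\rfloor$, so that $\prod_in_i\le n$. Let $\rho_i$ be the ratio of the arithmetic to the geometric mean of $(\lambda_j)_{j\in J_i}$. Permuting the coordinates of an optimal quantizer preserves its optimality. By averaging over permutations we can therefore arrange that
\begin{equation}\label{blk}
\sum_{j\in J_i}\lambda_j\delta_j\le\theta\rho_i4^{1/l_i}(l_i+2L_i).
\end{equation}
If $\log\lambda_j$ varies by at most $\omega\le1$ on $J_i$, then $\rho_i\le1+C\omega^2$. In that case (\ref{blk}) exceeds $\theta l_i$ by at most $C\theta(l_i\omega^2+\log(2l_i))$.

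Let $N_k=\card\{j\le d:\lfloor\log\lambda_j\rfloor=k\}$. If $N_k\ge1$, cut $[k,k+1)$ into $\lceil(N_k/\log(2N_k))^{1/3}\rceil$ equal intervals and group the indices accordingly. We obtain
\[
p_n(X)^2-D(\theta)\le C\theta\sum_{k:N_k\ge1}N_k^{1/3}(\log(2N_k))^{2/3}\le C\theta\sqrt{K(d)d}.
\]
Since $D(\theta)/\theta\ge D(\lambda_d)/\lambda_d\ge d$, condition (\ref{crit}) makes the right side $o(D(\theta))$. This proves sufficiency in (a). Under (RV), Potter's bounds give $N_k\le Cd(e^k/\theta)^{-1/(2b)}$. The sum over $k$ is then $O(d^{1/3}(\log d)^{2/3})$, which proves (b).

For (c), use singletons up to $(\log d)^2$. After that, give the block starting at $j$ the length
\[
\big\lceil2(j/b)^{2/3}(\log d)^{1/3}\big\rceil=o(j),
\]
and truncate the last block at $d$. The number of these longer blocks is equivalent to $\frac32b^{2/3}(d/\log d)^{1/3}$. On each of them $\log\lambda_j$ has spacings $(1+o(1))b/j$, so
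\[
l_i(\rho_i-1)\le(1+o(1))\frac{b^2l_i^3}{24j^2}\le\Big(\frac13+o(1)\Big)\log d.
\]
For blocks starting beyond $\eta d$, Proposition \ref{white}(b) gives $2L_i\le(\frac23+o(1))\log d$. The other longer blocks form a proportion $O(\eta^{1/3})$ and have $L_i=O(\log d)$. Summing (\ref{blk}) and letting $\eta\to0$, we get
\begin{equation}\label{up}
p_n(X)^2-D(\theta)\lesssim\tfrac32\,\theta\,(b\log d)^{2/3}d^{1/3}.
\end{equation}

{\em Step 2: the lower bound in (c).} Consider any block quantization of level $n$, and regard unquantized indices as blocks with one codeword. Fix $\eta\in(0,1/2)$ and set
\[
T=\{j:\eta d\le j\le(1-\eta)d\},\qquad\psi_j=\frac14\Big(\frac{b\log d}j\Big)^{2/3}.
\]
For large $n$ we have $\theta/\lambda_j\in[\varepsilon,1-\varepsilon]$ on $T$, for some $\varepsilon=\varepsilon(\eta)>0$. We claim that for large $n$ every block satisfies, with $B=J_i\cap T$,
\begin{equation}\label{claim}
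G_i+\sum_{j\in B}h_j\ge(1-\eta)^3\sum_{j\in B}\psi_j.
\end{equation}
All estimates below are uniform in the block and in the quantization.

We may assume that $B\ne\emptyset$ and that the left side of (\ref{claim}) is at most $\sum_B\psi_j=o(\card B)$. Then $\delta_j\in[\varepsilon/2,1-\varepsilon/2]$ for at least half of the $j\in B$. Lemma \ref{conv} gives $G_i\ge c$, which forces $\card B\ge c(d/\log d)^{2/3}$. By Proposition \ref{white}(a), $\sum_{J_i}f(x_j)=O(\log d)$. So one of these indices has $x_j=1+o(1)$, and $\Delta_i\in[\varepsilon/4,1-\varepsilon/4]$. Thus $\card B\le l_i=O(d)$, and Proposition \ref{white}(c) yields
\[
G_i\ge\Big(\frac13-o(1)\Big)\log d,\qquad\sum_{j\in J_i}f(x_j)=O(\log\log d).
\]

Let $\varphi(z)=\min(|z|,\eta)$ and $v_j=\log(\lambda_j\Delta_i/\theta)$. For $j\in B$ we have $v_j=\log(\lambda_j\delta_j/\theta)-\log x_j$. Since $\varphi$ is subadditive,
\[
\varphi(\log(\lambda_j\delta_j/\theta))^2\ge(1-\eta)\varphi(v_j)^2-\eta^{-1}\varphi(\log x_j)^2.
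\]
Using $f(e^z)\ge(1-\eta)\varphi(z)^2/2$, we conclude that for large $n$
\begin{equation}\label{low}
G_i+\sum_{j\in B}h_j\ge(1-\eta)^2\Big(\frac13\log d+\frac14\sum_{j\in B}\varphi(v_j)^2\Big).
\end{equation}

Now consider $\sum_{j\in T}((1-\eta)\psi_j-\varphi(v_j)^2/4)^+$. Its nonzero terms have $v_j=o(1)$. If $j_0$ is one such index, all of them equal $(1+o(1))j_0$, and the corresponding $v_j$ have spacings $(1+o(1))b/j_0$. Since $\int(\psi-v^2/4)^+dv=\frac83\psi^{3/2}$, the sum is at most
\[
(1+o(1))\frac{j_0}b\cdot\frac83\big((1-\eta)\psi_{j_0}\big)^{3/2}\le\frac13\log d.
\]
With (\ref{low}) this proves (\ref{claim}).

Sum (\ref{claim}) over the blocks, use (\ref{id2}) and let $\eta\to0$. As $\sum_{j\le d}\psi_j\sim\frac34(b\log d)^{2/3}d^{1/3}$, the bound (\ref{up}) is an equivalence. Part (c) follows from (\ref{en}) and (\ref{rv}).

{\em Step 3: necessity in (a).} Suppose that $p_n(X)\sim e_n(X)$, but $K(d)\ge cD(\lambda_d)/\lambda_d$ along a sequence $d\to\infty$. Put $\theta=\lambda_d$. Replacing $d$ by $d(\theta)$ changes neither side, so assume $d=d(\theta)$. Then $K(d)\ge cd$ and $D(\theta)=O(d\theta)$.

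Take $n=\lceil4d^7e^{R(\theta)}\rceil$. By Lemma \ref{cover} and (\ref{id2}), there are block quantizations with
\[
\sum_iG_i+\sum_jh_j=o(d).
\]
Hence $\lambda_j\delta_j/\theta\in[1/2,2]$ for all but $o(d)$ indices $j\le d$. Call such an index {\em good} if also $\lambda_j\ge4\theta$. Good indices have $\delta_j\le1/2$. By Lemma \ref{conv}, the set $\mathcal G$ of blocks containing a good index has $o(d)$ elements.

Put $a_i=\card(J_i\cap[1,d])$ and $w_i=G_i+\frac12\sum_{j\in J_i,\,j>d}\log(1/\delta_j)\ge0$. For $j>d$ we have $\log(1/\delta_j)\le2h_j+\lambda_j/\theta$, so $\sum_iw_i=O(d)$. If $l_i>2a_i$, then $\log(1/x)\le f(x)+1$ and (\ref{id1}) give
\[
\log n_i=w_i+\frac12\sum_{j\in J_i,\,j\le d}\log\frac1{\Delta_ix_j}\le w_i+\frac12\log n_i+L_i+\frac{a_i}2 .
\]
By Proposition \ref{white}(a), this implies $\log n_i\le C(1+a_i+w_i)$. Whether or not $l_i>2a_i$, the same proposition now gives $L_i\le C(a_i+w_i)^{1/2}$ for $i\in\mathcal G$. Thus $\sum_{\mathcal G}L_i=o(d)$ by the Cauchy-Schwarz inequality.

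By (\ref{id1}), all but $o(d)$ good indices have $x_j\in[1/2,2]$, and hence $\lambda_j\Delta_i/\theta\in[1/4,4]$. They account for at most four values of $\lfloor\log\lambda_j\rfloor$ per block of $\mathcal G$. The indices with $\theta\le\lambda_j<4\theta$ account for at most three values. So $K(d)=o(d)$, a contradiction.
\end{proof}

\section{Rotated designs and applications}

So far each standard normal codebook was multiplied by the diagonal matrix $(\lambda_j^{1/2})$. We now admit arbitrary linear maps and use the nearest neighbour rule in $H$. The eigenvalues within a block then no longer have to be nearly equal.

\subsection{A majorization criterion}

\begin{Thm}\label{major}
Assume (RV). For each $n$ let $\alpha_i$ be an optimal $n_i$-quantizer of $\Normal(0,I_{l_i})$, $1\le i\le m$, where all parameters depend on $n$ and
\[
\sum_{i\le m}\log n_i\sim\log n,\qquad m=o(\log n).
\]
Then the following statements are equivalent.
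\begin{itemize}
\item[(i)] There are linear maps $A_i:\R^{l_i}\to H$ and sets $\beta\subset H$ with $\log\card\beta=o(\log n)$ such that
\[
e(X,\beta+A_1\alpha_1+\dots+A_m\alpha_m)\sim e_n(X).
\]
\item[(ii)] For every $s>0$,
\[
\sum_{i\le m}(\log n_i-s\,l_i)^+\lesssim e^{-2s/b}\log n .
\]
\end{itemize}
If (ii) holds, the codebook in (i) can be chosen as an orthogonal product: the $A_i$ map into the spans of disjoint sets of eigenvectors, and $\beta$ is a product of scalar codebooks along $o(\log n)$ further eigenvectors.
\end{Thm}

The codebook in (i) has at most $n^{1+o(1)}$ points. Such a change of level does not affect the asymptotics (\ref{rv}).

Since $R(\theta_ne^{2s})\sim e^{-2s/b}\log n$, condition (ii) says that the rates $(\log n_i)/l_i$, each counted $l_i$ times, are asymptotically majorized by the rates $\frac12\log^+(\lambda_j/\theta_n)$. The allocation in Theorem \ref{old} satisfies (ii) with asymptotic equality for every $s$. At the other end there are two cases without any allocation.
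\begin{itemize}
\item For a single optimal $n$-quantizer of $\Normal(0,I_l)$, statement (i) holds if and only if $2\log n/b\lesssim l$.
\item For $m\sim\log n/\log N$ copies of one optimal $N$-quantizer of $\Normal(0,I_l)$, with $N\to\infty$ arbitrarily slowly, statement (i) holds if and only if $\log N\lesssim bl/2$.
\end{itemize}

The main ingredient is an inequality for Gaussian channels. For a randomly rotated spherical input, spreading a given capacity unevenly over the coordinates cannot substantially decrease the mutual information.

Let $U_0$ be a random vector in $\R^l$ with finitely many values and $|U_0|^2=l$. Let $O$ be a Haar distributed orthogonal matrix and $\zeta$ a standard normal vector, all three being independent. Put $U=OU_0$. For $r\in[0,\infty)^l$ set
\[
\kappa_j=e^{2r_j},\qquad\gamma_j=\kappa_j-1,\qquad Y_j=\gamma_j^{1/2}U_j+\zeta_j,\qquad\mathcal I(r)=I(U;Y\mid O),
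\]
where $I$ denotes mutual information.

\begin{Pro}\label{info}
If $r\in[0,M]^l$ and $t=\sum_jr_j$, then
\[
\mathcal I(r)\ge\mathcal I(t/l,\dots,t/l)-C_M\sqrt t .
\]
The constant depends neither on $l$ nor on the law of $U_0$.
\end{Pro}

\begin{proof}
We use the following formulas (see \cite{PP,RPD}). For a bounded random vector $V$, the map $\Gamma\mapsto I(V;\Gamma^{1/2}V+\zeta)$ is continuous on positive semidefinite matrices and smooth on positive definite ones. Its first and second derivatives in a symmetric direction $A$ are
\begin{equation}\label{der}
\tfrac12\E\tr(A\Sigma)\quad\mbox{and}\quad-\tfrac12\E\tr(A\Sigma A\Sigma),
\end{equation}
where $\Sigma$ is the conditional covariance matrix of $V$ given the output. We apply this conditionally on $O$, so that $\Sigma=\mathrm{Cov}(U\mid Y,O)$. Put $S_{ij}=(\kappa_i\kappa_j)^{1/2}\Sigma_{ij}$. At every point of $(0,\infty)^l$,
\[
\mu_j:=\frac{\partial\mathcal I}{\partial r_j}=\E S_{jj},\qquad\frac{\partial}{\partial r_j}\E\tr\Sigma=-2\kappa_j\sum_i\E\Sigma_{ij}^2.
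\]

{\em Step 1: moment bounds.} Let
\[
W_j=\kappa_j^{-1/2}(U_j-\gamma_j^{1/2}\zeta_j)=\kappa_j^{1/2}U_j-(\gamma_j/\kappa_j)^{1/2}Y_j .
\]
Then $0\le S_{jj}\le\E(W_j^2\mid Y,O)$. As $U$ is uniform on the sphere of radius $\sqrt l$, we have $\E W_j^2=1$, $\E W_j^4\le3$ and $\mathrm{Cov}(W_i^2,W_j^2)\le0$ for $i\ne j$. Hence $0\le\mu_j\le1$. Moreover, for numbers $0\le w_i\le w$,
\begin{equation}\label{mom}
\E\Big(S_{jj}\sum_iw_i(S_{ii}-1)\Big)\le\|W_j^2\|_{L^2}\Big\|\sum_iw_i(W_i^2-1)\Big\|_{L^2}\le w\sqrt{6l}.
\end{equation}

{\em Step 2: an identity.} After averaging over $O$, the mutual information is invariant under orthogonal conjugation of $\Gamma=\diag(\gamma_j)$. Conjugate by a rotation of the $(i,j)$-plane. At angle zero, the first two derivatives of $\Gamma$ with respect to the angle are $\pm(\gamma_j-\gamma_i)(E_{ij}+E_{ji})$ and $2(\gamma_j-\gamma_i)(E_{ii}-E_{jj})$, where $E_{ij}$ are the matrix units. The second derivative of the averaged information vanishes. For $\gamma_i\ne\gamma_j$, formula (\ref{der}) therefore gives
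\[
\E(\Sigma_{ii}-\Sigma_{jj})=(\kappa_j-\kappa_i)\,\E(\Sigma_{ii}\Sigma_{jj}+\Sigma_{ij}^2).
\]
Multiplying by $\kappa_i$ and subtracting $(1-\kappa_i/\kappa_j)\mu_j$, we obtain
\begin{equation}\label{ward}
\mu_i-\mu_j=\Big(1-\frac{\kappa_i}{\kappa_j}\Big)\E\big((S_{ii}-1)S_{jj}+S_{ij}^2\big).
\end{equation}

{\em Step 3: interpolation.} By Step 1, $\mathcal I(t/l,\dots,t/l)\le t$. So we may assume $t\ge1$. For $0\le s\le1$ and $0\le u\le t^{-1/2}$ put
\[
r_j(s,u)=(1-s)t/l+(s+u)r_j\in[0,2M].
\]
For $0<s<1$ evaluate $\kappa$, $\Sigma$, $S$ and $\mu$ at $r(s,u)$. The $\kappa_j$ are then ordered like the $r_j$. By (\ref{ward}),
\[
\partial_s\mathcal I(r(s,u))=\frac1l\sum_{i,j}(r_j-r_i)^+(\mu_j-\mu_i)=-\frac1l\sum_{i,j}w_{ij}\,\E\big((S_{ii}-1)S_{jj}+S_{ij}^2\big),
\]
where $w_{ij}=(r_j-r_i)^+(1-\kappa_i/\kappa_j)\in[0,r_j]$. Using (\ref{mom}) and $\kappa_i\le e^{4M}$, we get
\[
\partial_s\mathcal I(r(s,u))\ge-t\sqrt{6/l}+\frac{e^{4M}}{2l}\,\partial_u\E\tr\Sigma .
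\]
Integrate in $s$ and average in $u$. Since $0\le\E\tr\Sigma\le l$ and $t\le Ml$, the average of $\mathcal I(r(1,u))-\mathcal I(r(0,u))$ is at least $-(\sqrt{6M}+e^{4M}/2)\sqrt t$. Finally, $0\le\mu_j\le1$ implies $\mathcal I(r(0,u))\ge\mathcal I(t/l,\dots,t/l)$ and $\mathcal I(r(1,u))\le\mathcal I(r)+\sqrt t$.
\end{proof}

Differentiating a Haar average is a standard device for resolvents of random matrices (see \cite{PV}). Controlling a posterior covariance by averaging over the signal-to-noise ratio is also standard (see \cite{EM}). We now translate Proposition \ref{info} into a statement about codebooks.

\begin{Pro}\label{transfer}
Let $\alpha$ be an optimal $N$-quantizer of $\Normal(0,I_l)$ with $t=\log N\le Ml$. Let $k\le l$ and $r_1,\dots,r_k\in[0,M]$ with $\sum_jr_j\le t$. Then there is a linear map $A:\R^l\to\R^k$ such that
\[
e\Big(\bigotimes_{j\le k}\Normal(0,e^{2r_j}),A\alpha\Big)\le\sqrt k+C_M\,t^{3/8}.
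\]
\end{Pro}

\begin{proof}
The case $N=1$ is trivial, so let $t\ge\log2$. Increasing the $r_j$ only strengthens the claim, since one can apply a diagonal contraction afterwards. We may thus extend $r$ to a point of $[0,M]^l$ with $\sum_{j\le l}r_j=t$.

Let $\mathcal H$ denote relative entropy and $\mathcal W$ the quadratic Wasserstein distance. We use two inequalities.
\begin{itemize}
\item If $Q$ is Gaussian with covariance at most $vI$, then $\mathcal W(P,Q)^2\le2v\mathcal H(P|Q)$ (Talagrand \cite{Ta}).
\item If $Q$ is standard normal, then $\mathcal H(P|Q)\le\mathcal W(P,Q)\big(\int|\nabla\log\frac{dP}{dQ}|^2dP\big)^{1/2}$ (Otto and Villani \cite{OV}).
\end{itemize}

Put $\Delta=e^{-2t/l}$ and $\sigma^2=1-\Delta$. Let $\hat\xi$ be the Voronoi quantization by $\alpha$ of a standard normal vector $\xi$, independent of $(O,\zeta)$. The variable $Z=(|\xi-\hat\xi|^2/\Delta-|\xi|^2)/2$ satisfies $\E Z=L:=L(l,N)$ and $\E e^{-Z}\le N\Delta^{l/2}=1$. Hence $\E|Z|\le L+2$. Stationarity gives $|\hat\xi|^2=\E(\sigma^2|\xi|^2-2\Delta Z\mid\hat\xi)$. Let $U_0=\sqrt l\,\hat\xi/|\hat\xi|$, with any fixed direction if $\hat\xi=0$. By $\sigma^4\le2t/l$ and Proposition \ref{white}(a),
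\begin{equation}\label{shell}
\E|\hat\xi-\sigma U_0|^2\le\E\big||\hat\xi|^2-\sigma^2l\big|\le\sigma^2\sqrt{2l}+2L+4\le C\sqrt t.
\end{equation}

The mean relative entropy of the conditional law of $\xi$ given $\hat\xi$, with respect to $\Normal(\hat\xi,\Delta I_l)$, equals the Shannon entropy of $\hat\xi$ plus $L-t$. It is therefore at most $L$. Let $P$ be the law of $V=\sigma U_0+\Delta^{1/2}\zeta$ and let $Q=\Normal(0,I_l)$. Talagrand's inequality, applied conditionally on $\hat\xi$, and (\ref{shell}) give $\mathcal W(P,Q)\le Ct^{1/4}$.

The Fisher information of $V$ is at most $l/\Delta$, and $\E|V|^2=l$. So the integral in the Otto-Villani inequality is at most $l/\Delta-l\le2te^{2M}$. It follows that
\[
t-\mathcal I(t/l,\dots,t/l)=t-I(U_0;V)=\mathcal H(P|Q)\le C_Mt^{3/4}.
\]

Let $P_O$ be the conditional law of $Y$ given $O$, and let $Q_r=\bigotimes_{j\le l}\Normal(0,\kappa_j)$. Since $\E Y_j^2=\kappa_j$, Proposition \ref{info} yields
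\[
\E\,\mathcal H(P_O|Q_r)=t-\mathcal I(r)\le C_Mt^{3/4}.
\]
By Talagrand's inequality, $\E\,\mathcal W(P_O,Q_r)^2\le C_Mt^{3/4}$ as well.

Let $A_O$ consist of the first $k$ rows of $\sigma^{-1}\diag(\gamma_j^{1/2})\,O$. Then
\[
(Y_j)_{j\le k}-A_O\hat\xi=(\zeta_j)_{j\le k}+A_O(\sigma U_0-\hat\xi).
\]
By (\ref{shell}), the last term has second moment at most $C\sqrt t\sum_j\gamma_j/(l\sigma^2)\le C_M\sqrt t$. By the triangle inequality, the quadratic mean over $O$ of the error of $A_O\alpha$ is at most $\sqrt k+C_Mt^{3/8}$. Some $O$ achieves this bound.
\end{proof}

If $e^{2r_j}=\lambda_j/\theta$ and $\sum_{j\le k}r_j=t$, the design consists of a rotation followed by weights proportional to $(\lambda_j-\theta)^{1/2}$, in place of $\lambda_j^{1/2}$. The rotation is obtained by averaging and is not explicit.

\begin{proof}[\bf Proof of Theorem \ref{major}]
Write $\theta=\theta_n$, $d=d_n$, $t_i=\log n_i$, and $r_j=\frac12\log(\lambda_j/\theta)$ for $j\le d$. Recall that, for fixed $s\ge0$,
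\begin{equation}\label{prof}
\sum_{j\le d}(r_j-s)^+=R(\theta e^{2s})\sim e^{-2s/b}\log n.
\end{equation}

{\em (ii) implies (i).} We first find disjoint sets $J_i\subset\{1,\dots,d\}$ which cover all but $o(d)$ indices and satisfy
\begin{equation}\label{pack}
\card J_i\le l_i,\qquad\sum_{j\in J_i}r_j\le t_i.
\end{equation}
Consider the nonincreasing functions
\[
F_n(s)=\frac1d\sum_il_i\min\Big(\frac{t_i}{sl_i},1\Big),\qquad F_n^*(s)=\frac1d\sum_{j\le d}\min\Big(\frac{r_j}s,1\Big)\le1.
\]
By (\ref{prof}), $F_n^*(s)\to F(s):=\frac b{2s}(1-e^{-2s/b})$. By (ii), $\liminf F_n(s)\ge F(s)$. The function $F$ decreases continuously from $1$ to $0$. Monotonicity therefore gives $F_n\ge F_n^*-o(1)$ uniformly in $s>0$, and also $\sum_il_i\ge d-o(d)$.

Every nondecreasing concave piecewise linear $\chi:[0,\infty)\to[0,1]$ is a nonnegative combination, of total weight at most one, of the constant $1$ and functions $\min(\cdot/s,1)$. So, uniformly in such $\chi$,
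\begin{equation}\label{chi}
\sum_il_i\chi(t_i/l_i)\ge\sum_{j\le d}\chi(r_j)-o(d).
\end{equation}

Now maximize $\sum_{i,j}z_{ij}$ over $z_{ij}\ge0$, subject to
\[
\sum_iz_{ij}\le1,\qquad\sum_jz_{ij}\le l_i,\qquad\sum_jr_jz_{ij}\le t_i.
\]
By linear programming duality, the maximum equals $\sum_i(a_il_i+a_i't_i)+\sum_j(1-\chi(r_j))$ for some $a_i,a_i'\ge0$, where $\chi(x)=\min(1,\min_i(a_i+a_i'x))$. By (\ref{chi}) it is at least $d-o(d)$.

We round an optimal vertex as in \cite{LST}. Its number of positive entries is at most $2m$ plus the number of $j$ with $\sum_iz_{ij}=1$. So at most $2m$ indices $j$ carry a fractional entry. The sets $J_i=\{j:z_{ij}=1\}$ thus satisfy (\ref{pack}) and cover $d-o(d)$ indices.

By H\"older's inequality, $\sum_it_i^{3/4}\le m^{1/4}(\sum_it_i)^{3/4}=o(d)$. Let $M=M_n\to\infty$ so slowly that $C_M^2\sum_it_i^{3/4}=o(d)$, with $C_M$ from Proposition \ref{transfer}. Remove from the blocks all $j$ with $r_j>M$. If $t_i>Ml_i$, empty $J_i$ and put $A_i=0$. These operations remove $o(d)$ indices.

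Let $J_0$ be the set of the $o(d)$ indices $j\le d$ that are now uncovered. Let $\beta$ be the product of optimal scalar codebooks of sizes $\lfloor e^{r_j}\rfloor$, $j\in J_0$. Each of these coordinates has distortion at most $C\theta$. For every $s>0$ we have $\log\card\beta\le s\card J_0+R(\theta e^{2s})$, so $\log\card\beta=o(\log n)$.

Apply Proposition \ref{transfer}, scaled by $\theta^{1/2}$, to each remaining block. The product codebook has distortion at most
\[
\theta\sum_i\big((\card J_i)^{1/2}+C_Mt_i^{3/8}\big)^2+C\theta\card J_0+\sum_{j>d}\lambda_j\le D(\theta)+o(d\theta).
\]
It has at most $n^{1+o(1)}$ points, so (i) follows from (\ref{rv}).

{\em (i) implies (ii).} Let $\hat X$ be the Voronoi quantization by the codebook in (i). Let $H_d$ be the span of $u_1,\dots,u_d$, and let $\theta B$ be the second moment matrix of the projection of $X-\hat X$ onto $H_d$. For $j>d$ put $\varepsilon_j=\E\langle X-\hat X,u_j\rangle^2$. Independence of the coordinates of $X$ and the Gaussian maximum entropy bound give
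\[
\log n+o(d)\ge I(X;\hat X)\ge\log n-\frac12\log\det B+\frac12\sum_{j>d}\log^+\frac{\lambda_j}{\varepsilon_j}.
\]
For $j>d$ we have $\log^+(\lambda_j/\varepsilon_j)\ge(\lambda_j-\varepsilon_j)/\theta$. By (i) and (\ref{rv}), $\sum_{j>d}(\lambda_j-\varepsilon_j)/\theta=\tr B-d+o(d)$. Hence $\tr f(B)=o(d)$. By (\ref{f}), the trace norm of $B-I_d$ is $o(d)$.

Fix $s>0$. Let $\mathcal S=\{i:t_i>sl_i\}$ and $k=\min(d,\sum_{\mathcal S}l_i)$. Choose a subspace $H'\subset H_d$ of dimension $d-k$ which is orthogonal to the ranges of all $A_i$, $i\in\mathcal S$. The projection of $\hat X$ onto $H'$ takes at most $\card\beta\cdot\prod_{i\notin\mathcal S}n_i$ values. By Cauchy interlacing, the covariance of the projection of $X$ onto $H'$ has determinant at least $\prod_{k<j\le d}\lambda_j$. The compression $B'$ of $B$ to $H'$ satisfies $\log\det B'\le\tr B'-(d-k)=o(d)$. The maximum entropy bound on $H'$ now gives
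\[
\sum_{i\notin\mathcal S}t_i\ge\sum_{k<j\le d}r_j-o(d).
\]
Since $\sum_it_i=\sum_{j\le d}r_j+o(d)$, we conclude that
\[
\sum_{i\in\mathcal S}(t_i-sl_i)\le\sum_{j\le k}(r_j-s)+o(d)\le R(\theta e^{2s})+o(d).
\]
By (\ref{prof}) this is (ii).
\end{proof}

\subsection{Application to Brownian motion}

Brownian motion $W$ in $L^2([0,1],dt)$ has $\lambda_j=\pi^{-2}(j-1/2)^{-2}$, so all results apply with $b=2$. In Theorem \ref{rate} the best block length is $l\sim(\frac12\log n)^{1/2}$. With this choice,
\[
\frac{\E\|W-\hat W^{n,l}\|^2}{e_n(W)^2}-1\sim\frac{\log\log n}{\sqrt{2\log n}},\qquad\mbox{whereas}\qquad
\frac{p_n(W)^2}{e_n(W)^2}-1\sim\frac34\Big(\frac{2\log\log n}{\log n}\Big)^{2/3}.
\]
By Theorem \ref{major}, after $o(\log n)$ coordinates have been quantized individually, one linear image of an optimal $n$-quantizer of $\Normal(0,I_{\lceil\log n\rceil})$ completes an asymptotically optimal codebook. The same is true of about $(\log n)/l$ linear images of a single optimal $\lfloor e^l\rfloor$-quantizer of $\Normal(0,I_l)$, for any $l\to\infty$ with $l=o(\log n)$. In the second design the nearest neighbour search splits into independent blocks.

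\subsection{Application to Riemann-Liouville and smoother processes}

The Riemann-Liouville process $\int_0^t(t-s)^{\rho-1/2}dW_s$, $\rho>0$, satisfies (RV) with $b=2\rho+1$ (see \cite{LPW}). Theorems \ref{rate}, \ref{best}(b) and \ref{major} apply. For copies of one optimal $N$-quantizer of $\Normal(0,I_l)$ with $N\to\infty$, the criterion reads $\log N\lesssim(\rho+\frac12)l$.

Condition (\ref{crit}) holds whenever $\log(1/\lambda_j)=o(j)$, since $K(d)\le2+\log(\lambda_1/\lambda_d)$. For $\lambda_j=\exp(-j^a)$ with $a\ge1$ it fails, because $K(d)=d$ and $\sum_{j>d}\lambda_j=O(\lambda_d)$. For the eigenvalues $\exp(-j^a)$, asymptotically optimal block quantizations therefore exist exactly when $0<a<1$.

\end{document}
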